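# Nearest neighbor regression after dimension reduction: the price of not splitting the sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cadre and Dong bounded the risk of the $k$-nearest neighbor estimate computed after a linear dimension reduction. In their result, the reduction is estimated on an independent sample and the dimension $p$ of the predictor is fixed. We allow the reduction to be any function of the same $n$ observations, provided its rank is bounded, and we allow $p$ to grow. For a bounded response and $k\ge\ln n$, reusing the sample changes the square root of the risk by $O(\sqrt{p\ln n/n})$, whatever the distribution. For noise with a bounded conditional moment of order $q\in[2,\infty]$, we find the exact worst-case order of the term that replaces the variance $1/k$, when $k\le n^{1-\delta}$ and $4\le p\le n^{1-\delta}$. For fixed $p$, $q>2$, a bounded predictor, a Lipschitz link and a reduced dimension of at least 2, the bound of Cadre and Dong holds without splitting and without its rank estimation term. Finally, let $p\ge2$ be fixed, $k\to\infty$ and $k/n\to0$. Then the estimate is consistent for every square integrable response and every consistent reduction if and only if $\liminf k/\ln n>0$.

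## 1. Introduction

Let $Y$ be a real response and $X$ a predictor in $\mathbb R^p$. Nonparametric estimates of $m(x)=\mathbb E[Y|X=x]$ converge slowly when $p$ is large, and sufficient dimension reduction is a standard remedy. One looks for a $p\times p$ matrix $\Lambda$ of small rank $d$ such that, for some link function $r$,
$$\mathbb E[Y|X]=r(\Lambda X).\tag{1.1}$$
The smallest possible row space of $\Lambda$, when it exists, is the central mean subspace of Cook and Li [4]. Estimates $\hat\Lambda$ are supplied by sliced inverse regression (SIR; Li [12]), minimum average variance estimation (Xia et al. [18]) and many other methods. One then regresses $Y$ on $\hat\Lambda X$, hoping for a rate governed by $d$.

Cadre and Dong [3] justified this for the $k$-nearest neighbor ($k$-NN) method. They compute $\hat\Lambda$ from $n$ observations, and the $k$-NN estimate from $n$ other ones. For fixed $p$, bounded $X$ and $\mathbb E[Y^2|\Lambda X]$, Lipschitz $r$ and $d\ge3$, their Theorem 2.2 bounds the quadratic risk by
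$$\frac Ck+C\Big(\frac kn\Big)^{2/d}+C\,\mathbb E\|\hat\Lambda-\Lambda\|^2+\mathbb P(\operatorname{rank}\hat\Lambda>d).\tag{1.2}$$
They present the independence of the two samples as a technical device, and their simulations use a single sample for both steps.

Paris [13] extended this approach to nonlinear reductions. Klock, Lanteri and Vigogna [10] covered Hölder links and sub-Gaussian predictors, with bounds in terms of the error of a given projection. Forzani, Rodriguez and Sued [6] do not split the sample, but their results are asymptotic, concern kernel estimates in fixed dimension, and require densities.

For nearest neighbors, the dependence raises two difficulties. First, the exchangeability argument behind Stone's lemma [15] breaks down when the metric depends on the sample (Hatko [9, Section 3.4]). Second, the usual way to obtain uniform bounds is a union bound over neighborhoods, as in Kpotufe [11] or Portier [14]. Applied to all reductions, it replaces $1/k$ by $p\ln n/k$, so the optimal rate is lost even for fixed $p$.

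In this paper we determine what the dependence costs. Section 2 contains the results.

- Theorem 2.1 compares the one-sample and two-sample procedures, with leading constant 1 and without any model. For a bounded response and $k\ge\ln n$, the cost is additive and of order $p\ln n/n$.
- Theorem 2.2 gives the exact condition on $k$ for consistency in fixed dimension.
- Theorem 2.3 is the one-sample version of (1.2), with growing $p$ and any moment $q\ge2$ of the noise. Theorem 2.5 shows that its variance term is sharp for $k\le n^{1-\delta}$ and $4\le p\le n^{1-\delta}$.

Section 3 applies these results to spectral methods such as SIR. The proofs occupy Sections 4 to 8.

## 2. Regression estimation with a single sample

### 2.1. The estimator

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ and $(X,Y)$ be i.i.d., with $n\ge3$ and $\mathbb EY^2<\infty$. We write $\varepsilon=Y-m(X)$, and $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix. Fix an integer $D\ge1$, and let $\mathcal M_{p,D}$ be the set of $p\times p$ matrices of rank at most $D$. All reduction matrices below belong to $\mathcal M_{p,D}$. For fixed $p$ this is no restriction, since one may take $D=p$. Throughout,
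$$h=p\ln n.$$

We break ties by randomization, following Devroye et al. [5]. Let $U,U_1,\dots,U_n$ be independent uniform variables on $[0,1]$, independent of the data. Put $Z_i=(X_i,U_i)$, and let $\nu$ be the law of $Z=(X,U)$. For $z=(x,u)$ and $z'=(x',u')$, set
$$\operatorname{dist}_A(z,z')=\big(\|A(x-x')\|,\ |u-u'|\big),$$
and order such pairs lexicographically. Let $N_{A,k}(z)$ be the set of indices of the $k$ points $Z_i$ closest to $z$, any remaining tie being settled by the index. The estimate, its loss and its mean loss are
$$\hat r_{A,k}(z)=\frac1k\sum_{i\in N_{A,k}(z)}Y_i,\qquad \mathcal L(A,k)=\int\big(\hat r_{A,k}(z)-m(x)\big)^2\nu(dz),\qquad \mathcal R(A,k)=\mathbb E\mathcal L(A,k).$$

Now let $\hat\Lambda$ be **any** measurable function of the sample with values in $\mathcal M_{p,D}$. Since $\mathcal R$ is a deterministic function, there are two different risks:

- $\mathbb E\mathcal L(\hat\Lambda,k)$ is the risk when the same $n$ observations serve for both steps;
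- $\mathbb E\mathcal R(\hat\Lambda,k)$ is the risk of the procedure of [3], which uses $n$ further observations.

If $\hat\Lambda$ is a symmetric function of the $(X_i,Y_i)$, our tie-breaking rule gives the same risk as the rule by indices used in [3]. To see this, relabel the sample by increasing $|U_i-U|$.

### 2.2. Behavior of the estimator

The first result does not assume (1.1).

**Theorem 2.1.** *There is a constant $C$, depending only on $D$, such that for all $B>0$, $\lambda\ge1$ and $1\le k_0\le n$,*
$$\mathbb E\sup_{A\in\mathcal M_{p,D},\ k_0\le k\le n}\Big(\sqrt{\mathcal L(A,k)}-\sqrt{\mathcal R(A,k)}\Big)^2\le CB^2\Big(\frac{\lambda^2h}{n}+e^{-\lambda k_0}\Big)+C\Big(1+\frac h{k_0}\Big)\mathbb E(|Y|-B)_+^2 .$$

In particular, if $|Y|\le B$, then for any data-driven $\hat\Lambda$ and $\hat k\ge\ln n$,
$$\Big|\sqrt{\mathbb E\mathcal L(\hat\Lambda,\hat k)}-\sqrt{\mathbb E\mathcal R(\hat\Lambda,\hat k)}\Big|\le CB\sqrt{\frac{p\ln n}n}.$$
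Suppose also that $\operatorname{Var}(Y|X)\ge\sigma_0^2>0$, so that $\mathcal R(A,k)\ge\sigma_0^2/k$. For fixed $B$, $\sigma_0$ and $D$, the ratio of the two risks then tends to 1 whenever $k\to\infty$ and $kp\ln n=o(n)$. In this regime, $n$ observations do as well as the $2n$ observations of [3].

We next consider consistency, in the setting of Theorem 2.1 of [3].

**Theorem 2.2.** *Let $p$ be fixed, $k\to\infty$ and $k/n\to0$.*

*(i) Assume (1.1) and $\hat\Lambda\to\Lambda$ in probability. If $\liminf k/\ln n>0$, or if $\mathbb EY^2\ln(1+|Y|)<\infty$, then $\mathbb E\mathcal L(\hat\Lambda,k)\to0$.*

*(ii) Let $p\ge2$ and $\liminf k/\ln n=0$. There are a bounded $X$, a square integrable $Y=r(\Lambda X)$ with $d=1$, and rank one estimates satisfying $\|\hat\Lambda-\Lambda\|\le n^{-1/2}$, such that $\limsup\mathbb E\mathcal L(\hat\Lambda,k)=\infty$.*

For rates of convergence we use the following assumption, where $2\le q\le\infty$.

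**Assumption $(\mathrm H_q)$.** $\mathbb E[|\varepsilon|^q|X]\le\sigma^q$ almost surely. For $q=\infty$, this means $|\varepsilon|\le\sigma$.

With $s=\min(k,p)$, define
$$v_q=\frac1k+\frac{p\ln n}n+w_q,\qquad w_q=\frac{k+p\ln n}{n}\Big(\frac sk\Big)^2\Big(\frac ns\Big)^{2/q}.$$
We measure the error of the reduction by $\|A\|_X^2=\int\|Ax\|^2\,\mathbb P(X\in dx)$.

**Theorem 2.3.** *Assume (1.1) and $(\mathrm H_q)$. Suppose that $r$ is $L$-Lipschitz, $\|\Lambda X\|\le1$ and $\mathbb E\|X\|^2<\infty$. Let $0<\delta<1$ and $k\le n^{1-\delta}$. Then, for every $p$ and every $\hat\Lambda$,*
$$\mathbb E\mathcal L(\hat\Lambda,k)\le C(\sigma^2+L^2)\,v_q+CL^2\Big(\frac kn\Big)^{2/\max(d,2)}+CL^2\,\mathbb E\|\hat\Lambda-\Lambda\|_X^2,$$
*where $C$ depends only on $D$, $q$ and $\delta$.*

In fixed dimension, this removes both the second sample and the last term of (1.2).

**Corollary 2.4.** *Let $p$ be fixed. Assume (1.1) with $X$ bounded, $r$ Lipschitz and $d\ge2$, and assume $(\mathrm H_q)$ for some $q>2$. There is a constant $C$ such that, for all $n$, all $k\le n$ and every $\hat\Lambda$ of any rank,*
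$$\mathbb E\mathcal L(\hat\Lambda,k)\le\frac Ck+C\Big(\frac kn\Big)^{2/d}+C\,\mathbb E\|\hat\Lambda-\Lambda\|^2 .$$
*Under $(\mathrm H_2)$, the same holds with the additional term $C\ln n/k^2$.*

Assumption $(\mathrm H_2)$ conditions on $X$. The theorem in [3] is stated with the weaker conditioning on $\Lambda X$, and its proof is written for bounded $Y$.

The next result shows that $v_q$ is the right quantity, logarithms included.

**Theorem 2.5.** *Let $0<\delta<1$. There are $c>0$ and $n_0$, depending only on $\delta$, with the following property. Let $2\le q\le\infty$, $n\ge n_0$, $k\le n^{1-\delta}$ and $4\le p\le n^{1-\delta}$. Then there are a predictor with $\|X\|\le\sqrt2$, a centered response $Y$ independent of $X$ with $\|Y\|_{L^q}\le1$, and an estimate $\hat\Lambda$ of rank at most one, such that*
$$\mathbb E\mathcal L(\hat\Lambda,k)\ge c\,v_q .$$

In these examples one may take $\Lambda=0$ and $L=0$, so the bound of Theorem 2.3 is $Cv_q$, whereas the two-sample risk is at most $1/k$. Rescaling $\hat\Lambda$ brings it as close to $\Lambda$ as desired without changing the estimate. The lower bound is a worst case over reductions, and a particular method may do better.

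**Remark 2.6.** Take $d\ge2$ and $k\asymp n^{2/(d+2)}$. For bounded noise, $v_\infty$ has the optimal order $n^{-2/(d+2)}$ exactly when $p\ln n=O(n^{d/(d+2)})$. With only a variance, $v_2\ge s/k$, so $v_2$ has this order only when $p$ stays bounded.

## 3. Application to spectral methods and SIR

Let $p$ be fixed. Many methods target a symmetric matrix $M$ of rank $d$ such that (1.1) holds with $\Lambda=P$, the orthogonal projector on the range of $M$. Let $\hat M$ be a symmetric estimate computed from the sample. Let $\hat P_\tau$ project on its eigenvectors whose eigenvalues have modulus at least $\tau$. This projector gives the same neighbors as the thresholded estimate of [3, Section 3].

**Corollary 3.1.** *Assume that $X$ is bounded, $r$ is Lipschitz, $d\ge2$, and $(\mathrm H_q)$ holds for some $q>2$. Then*
$$\mathbb E\mathcal L(\hat M,k)\le\frac Ck+C\Big(\frac kn\Big)^{2/d}+C\,\mathbb E\|\hat M-M\|^2 .$$
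*If all nonzero eigenvalues of $M$ have modulus at least $2\tau$, the same bound holds for $\mathbb E\mathcal L(\hat P_\tau,k)$, with the last term divided by $\tau^2$.*

Unlike Corollary 3.1 of [3], this needs neither a second sample nor simple eigenvalues. The first bound also needs no estimate of $d$.

For SIR, $M=\operatorname{cov}(\mathbb E[X|Y])$. Suppose that $X$ is bounded and standardized, $Y$ is bounded, and $y\mapsto\mathbb E[X|Y=y]$ is Lipschitz. With about $n^{1/3}$ slices of equal length and positive probability, $\mathbb E\|\hat M-M\|^2\le Cn^{-2/3}$ [3, Section 4.1]. Take $k\asymp n^{2/(d+2)}$ and $\tau=n^{-1/12}$. Under the assumptions of this section, both one-sample estimates then have risk $O(n^{-2/(d+2)})$.

## 4. Proof of Theorem 2.1

In this section, $C$ depends only on $D$ and may change from line to line. Suprema over matrices are suprema of jointly Borel functions, so they are measurable on the completed probability space.

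### 4.1. Preliminaries

A matrix in $\mathcal M_{p,D}$ defines the same seminorm as some $D\times p$ matrix, and in this section we take $A$ of that format. Balls and spheres refer to $\operatorname{dist}_A$. The mass of the closed ball centered at $z$ and passing through $z'$ is
$$\rho_A(z,z')=\nu\{z'':\operatorname{dist}_A(z,z'')\le\operatorname{dist}_A(z,z')\}.$$
The first lemma is Stone's cone argument [15], in the form for measures used in [5].

**Lemma 4.1.** *There is an integer $\gamma=\gamma(D)$ such that the following hold for every $A$.*

*(a) Spheres are $\nu$-null, and $\rho_A(z,Z)$ is uniform on $[0,1]$ for every $z$.*

*(b) Given $z'$, every Borel set $E$ is an increasing union of Borel sets, each covered by at most $\gamma$ closed balls centered in $E$ and passing through $z'$. In particular, $\nu\{z:\rho_A(z,z')\le a\}\le\gamma a$.*

*(c) For $f\ge0$, $\ \mathbb E\sum_{i\in N_{A,k}(Z)}f(X_i,Y_i)\le\gamma k\,\mathbb Ef(X,Y)$.*

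*Proof.* (a) The variable $|U-u|$ has a continuous law and is independent of $X$. Hence spheres are null, and $\rho_A(z,Z)$ is the randomized probability integral transform of $\|A(X-x)\|$.

(b) Partition $\mathbb R^D\setminus\{0\}$ into $\gamma-2$ cones, within each of which all angles are less than $\pi/3$. Classify $z$ by the cone containing $A(x-x')$, and put $\chi(z)=\|A(x-x')\|$. The points with $A(x-x')=0$ form two more classes, according as $u\ge u'$ or $u<u'$; there, put $\chi(z)=|u-u'|$.

If $z_1$ and $z$ are in the same class and $\chi(z_1)\le\chi(z)$, then $\operatorname{dist}_A(z,z_1)\le\operatorname{dist}_A(z,z')$. So the part of the class where $\chi\le\chi(z)$ lies in the closed ball centered at $z$ through $z'$. In each class meeting $E$, choose points of $E$ whose $\chi$-values increase to the supremum, using a constant sequence if the supremum is attained. This proves (b).

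(c) Given $(Z_i,Y_i)$, the probability that $i\in N_{A,k}(z)$ is at most $g(\rho_A(z,Z_i))$, where $g(t)=\mathbb P(\mathrm{Bin}(n-1,t)<k)$. Since $g$ is nonincreasing, (b) gives
$$\int g(\rho_A(z,Z_i))\,\nu(dz)\le\gamma\int_0^1g(t)\,dt=\frac{\gamma k}n.$$
Multiply by $f(X_i,Y_i)$, take expectations and sum over $i$. ∎

We use Warren's theorem [17] in the following form (see [7, Corollary 2.1]): $N$ real polynomials of degree at most 2 in $v$ variables take at most $(16eN)^v$ sign vectors in $\{-,0,+\}^N$. Let $\mathcal B_\ell$ be the class of unions of at most $\gamma\ell$ open balls relative to a common matrix $A$, which ranges over all matrices. This class contains the empty set.

**Lemma 4.2.** *Let $1\le\ell\le n$.*

*(a) Given at most $n^3$ points of $\mathbb R^p$, the matrices fall into at most $e^{Ch}$ classes, within which all comparisons between $\|A(x-x')\|$ and $\|A(x-x'')\|$ for these points have the same outcome.*

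*(b) Given the sample and $k$, there are at most $n^{C(p+\ell)}$ sets of the form $N_{A,k}(z_1)\cup\dots\cup N_{A,k}(z_\ell)$.*

*(c) The class $\mathcal B_\ell$ has at most $n^{C(p+\ell)}$ traces on any $2n$ points.*

*Proof.* In (a), there are at most $n^9$ quadratic polynomials in the $pD$ entries of $A$.

In (b), treat $y_j=Ax_j$ and $u_j$ as free variables. The neighborhoods are determined by the signs of $\|AX_i-y_j\|^2-\|AX_{i'}-y_j\|^2$ and $(U_i-u_j)^2-(U_{i'}-u_j)^2$. These are at most $\ell n^2$ polynomials in $pD+\ell(D+1)$ variables.

In (c), each ball adds $D+3$ variables, for its center and its two-component radius. Membership of a point in a ball is determined by two quadratic signs. ∎

Part (a) of the next lemma is a version of the relative deviation inequalities of Vapnik and Chervonenkis [16]. For a given $k$, put
$$\Delta_\ell=\sup_A\max_{|S|\le\ell}\nu\{z:N_{A,k}(z)\cap S\ne\emptyset\}.$$

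**Lemma 4.3.** *(a) Let $\nu_n$ be the empirical measure of $n$ independent points with law $\nu$. If a class of sets $E$ has at most $e^H$ traces on any $2n$ points, then $\mathbb E\sup_E(\nu(E)-2\nu_n(E))$ and $\mathbb E\sup_E(\nu_n(E)-2\nu(E))$ are at most $3H/n$.*

*(b) For $1\le \ell\le n$, there is a variable $\zeta_\ell\ge0$, not depending on $k$, such that*
$$\Delta_\ell\le\frac{2\gamma\ell k+\zeta_\ell}n\qquad\text{and}\qquad\mathbb E[\zeta_\ell|X_i,Y_i]\le C(p+\ell)\ln n\quad\text{for each }i.$$

*Proof.* (a) Let $(Z_i')$ be an independent copy of $(Z_i)$. By Jensen's inequality, both quantities are at most
$$\frac1n\mathbb E\sup_E\sum_i\big(\mathbf 1_E(Z_i')-2\cdot\mathbf 1_E(Z_i)\big).$$
Swap each pair $(Z_i,Z_i')$ independently with probability $1/2$. Given the $2n$ points, each summand is $0$, is $-1$, or is uniform on $\{1,-2\}$. Since $e^{1/3}+e^{-2/3}<2$, the exponential of one third of the sum has mean at most 1. The maximum of $e^H$ such sums therefore has mean at most $3H$.

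(b) Put $\zeta_\ell=n\sup_{E\in\mathcal B_\ell}(\nu(E)-2\nu_n(E))$. Its mean is bounded by (a) and Lemma 4.2(c). Replacing $Z_i$ changes it by at most 2, which gives the conditional bound.

For each $i\in S$, apply Lemma 4.1(b) with $z'=Z_i$ and $E=\{z:i\in N_{A,k}(z)\}$. The resulting balls may be taken open, since spheres are null. Each of them then contains fewer than $k$ sample points. Their union over $i\in S$ belongs to $\mathcal B_\ell$, so its mass is at most $(2\gamma\ell k+\zeta_\ell)/n$. Pass to the increasing limit. ∎

### 4.2. Concentration of the square root of the loss

Write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. For a pair $(A,k)$, set
$$a=\frac{4\lambda k}n,\qquad I(z)=\{i\in N_{A,k}(z):\rho_A(z,Z_i)\le a\}.$$
Thus $I(z)$ keeps only the neighbors lying in a ball of prescribed mass. Comparison with such balls goes back at least to [5].

**Lemma 4.4.** *Assume $|Y|\le1$. Let $f$ be any Borel function with $|f|\le1$, and put*
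$$\psi_{A,k}(z)=\frac1k\sum_{i\in I(z)}Y_i-f(x).$$
*For any deterministic family of at most $e^H$ pairs $(A,k)$, with $H\ge1$,*
$$\mathbb E\max\Big(\|\psi_{A,k}\|_\nu-\sqrt{\mathbb E\|\psi_{A,k}\|_\nu^2}\Big)^2\le C\lambda^2\frac Hn .$$

*Proof.* Fix $(A,k)$ and drop the subscripts. Put
$$\eta=4\lambda\sqrt{\gamma H/n},\qquad F=\max(\|\psi\|_\nu,\eta).$$
A superscript $(i)$ means that $(Z_i,Y_i)$ is replaced by an independent copy $(Z_i',Y_i')$, and $\mathbb E'$ integrates over these copies. Let
$$E_i=\{z:i\in I(z)\},\qquad E_i'=\{z:\rho_A(z,Z_i')\le a\}.$$
Both sets have mass at most $\gamma a$.

The set $I(z)$ consists of the $k$ nearest indices among those with $\rho_A(z,Z_j)\le a$, or of all of them if there are fewer than $k$. The replacement therefore changes nothing outside $E_i\cup E_i'$. Inside, at most one term leaves the sum and at most one enters. Thus
$$|\psi-\psi^{(i)}|\le\frac2k\big(\mathbf 1_{E_i}+\mathbf 1_{E_i'}\big).$$

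If $\|\psi\|_\nu\le\eta$, then $(F-F^{(i)})_+=0$. Otherwise let $\phi=|\psi|/\|\psi\|_\nu$, so that $\|\phi\|_\nu=1$ and $\phi\le2/\eta$. By convexity of the norm,
$$(F-F^{(i)})_+\le\frac2k\Big(\int_{E_i}\phi\,d\nu+\int_{E_i'}\phi\,d\nu\Big)\le\frac{8\gamma a}{k\eta}\le\frac{8\eta}H.\tag{4.1}$$
For every $z$, we have $\sum_i\mathbf 1_{E_i}(z)\le k\le na$ and $\sum_i\mathbb E'\mathbf 1_{E_i'}(z)\le na$. Applying the Cauchy–Schwarz inequality to the integrals in (4.1) gives
$$\sum_i\mathbb E'(F-F^{(i)})_+^2\le\frac{8\gamma a}{k^2}\cdot2na=\frac{16\eta^2}H.\tag{4.2}$$

The symmetrized logarithmic Sobolev inequality [2, Theorem 6.15] states that, for real $\theta$,
$$\operatorname{Ent}(e^{\theta F})\le\sum_i\mathbb E\Big[\theta(F-F^{(i)})\big(e^{\theta F}-e^{\theta F^{(i)}}\big)\mathbf 1\{F>F^{(i)}\}\Big].$$
Let $|\theta|\le H/(8\eta)$. By (4.1), the $i$-th term is at most $e\,\theta^2\,\mathbb E[(F-F^{(i)})_+^2e^{\theta F}]$. By (4.2) and Herbst's integration,
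$$\ln\mathbb Ee^{\theta(F-\mathbb EF)}\le16e\,\eta^2\theta^2/H\le H.$$
Taking $\theta=\pm H/(8\eta)$ and a union bound over the family, we get
$$\mathbb P\big(\max|F-\mathbb EF|>8\eta t\big)\le2e^{(2-t)H},\qquad t>0.$$
Hence $\mathbb E\max(F-\mathbb EF)^2\le C\eta^2$. Since $|F-\|\psi\|_\nu|\le\eta$, the same bound holds with $\|\psi\|_\nu$ in place of $F$. Finally,
$$0\le\sqrt{\mathbb E\|\psi\|_\nu^2}-\mathbb E\|\psi\|_\nu\le\sqrt{\operatorname{Var}\|\psi\|_\nu}\le C\eta.\qquad∎$$

### 4.3. Proof of Theorem 2.1

In the first two steps, $|Y|\le B=1$ and $|m|\le1$. For a law $Q$ on $\mathbb R^p\times[-1,1]$, define $\mathcal L^Q$ and $\mathcal R^Q$ with $Q$ in place of the law of $(X,Y)$, but with the same target function $m$. Put
$$\Psi^Q=\sup_{A,\ k\ge k_0}\big(\sqrt{\mathcal L^Q}-\sqrt{\mathcal R^Q}\big)^2,\qquad\kappa=\frac{\lambda^2h}n+e^{-\lambda k_0}.$$

*Step 1: finite support.* Suppose that $Q$ has at most $n^3$ support points and that the sample is drawn from $Q$. By Lemma 4.2(a), the supremum is a maximum over a deterministic family of at most $e^{Ch}$ pairs.

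Let $\psi$ be as in Lemma 4.4 with $f=m$, and let $g(z)=1-|I(z)|/k$. Then $|\hat r_{A,k}-m-\psi|\le g$. If $a\ge1$, then $g=0$. Otherwise, Lemma 4.1(a) and Chernoff's bound give
$$\mathbb E\|g\|_\nu^2\le\mathbb P(\mathrm{Bin}(n,a)<k)\le e^{-\lambda k}.$$
Now $-g$ is the function of Lemma 4.4 for $Y\equiv1$ and $f\equiv1$. Therefore $\mathbb E\max\|g\|_\nu^2\le C\kappa$. Applying Lemma 4.4 to $\psi$ and using the triangle inequality, we obtain $\mathbb E\Psi^Q\le C\kappa$.

*Step 2: arbitrary law.* Let $\mathcal S$ denote the sample, including the $U_i$. Extend it to $n^3$ i.i.d. pairs, and let $Q$ be their empirical law.

By exchangeability, $\mathbb E\Psi^Q$ is unchanged if the sample is drawn without replacement from these pairs. A draw with replacement has distinct indices with probability at least $1/2$, and conditionally on this event it is a draw without replacement. Step 1 thus gives $\mathbb E\Psi^Q\le C\kappa$.

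For all $(A,k)$, we have
$$\big|\mathbb E[\mathcal L^Q|\mathcal S]-\mathcal L\big|\le\frac4{n^2},\qquad\big|\mathbb E[\mathcal R^Q|\mathcal S]-\mathcal R\big|\le\frac{12}n.$$
The first bound holds because all but $n$ of the $n^3$ pairs are independent of $\mathcal S$. For the second, $\mathcal R^Q$ is the average of a function with values in $[0,4]$ over all $(n+1)$-tuples of indices. A tuple of distinct indices, all larger than $n$, has conditional mean $\mathcal R$. The other tuples form a proportion at most $2n(n+1)/n^3\le3/n$.

The map $(x,y)\mapsto(\sqrt x-\sqrt y)^2$ is convex, and $|\sqrt x-\sqrt y|^2\le|x-y|$. By Jensen's inequality,
$$\sup_{A,\ k\ge k_0}\big(\sqrt{\mathcal L}-\sqrt{\mathcal R}\big)^2\le3\,\mathbb E[\Psi^Q|\mathcal S]+\frac Cn.$$
After taking expectations and rescaling, this proves the theorem when $|Y|\le B$.

*Step 3: unbounded response.* Write $Y=Y'+Y''$, where $Y'$ is $Y$ clipped to $[-B,B]$. Use primes for the corresponding losses. The triangle inequality gives
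$$|\sqrt{\mathcal L}-\sqrt{\mathcal L'}|\le\sqrt{\mathcal L''},\qquad|\sqrt{\mathcal R}-\sqrt{\mathcal R'}|\le\sqrt{\mathcal R''},$$
and $\sup\mathcal R''\le\mathbb E\sup\mathcal L''$. By Jensen's inequality and Lemma 4.3(b),
$$\sup_{A,\ k\ge k_0}\mathcal L''\le\frac2n\Big(2\gamma+\frac{\zeta_1}{k_0}\Big)\sum_i(Y_i'')^2+2\,\mathbb E(Y'')^2 .$$
The right side has mean at most $C(1+h/k_0)\mathbb E(|Y|-B)_+^2$. Step 2, applied to $Y'$, completes the proof. ∎

## 5. Proof of Theorem 2.2

### 5.1. Preliminaries

We first treat a deterministic matrix, by a perturbation argument in the spirit of [3] and [10]. Let $\varrho$ be the distance from $\Lambda X$ to its $k$-th nearest neighbor among the $\Lambda X_i$.

**Lemma 5.1.** *Let $b\in\{1,\infty\}$ and $\omega(y)=\min(\|y\|,b)$. Suppose that $|g(y)-g(y')|\le L\omega(y-y')$ for all $y,y'$. Then, with $C=C(D)$,*
$$\mathcal R(A,k)\le C\Big[\frac{\mathbb E\varepsilon^2}k+\mathbb E\big(m(X)-g(\Lambda X)\big)^2+L^2\,\mathbb E\,\omega((A-\Lambda)X)^2+L^2\,\mathbb E\min(\varrho,b)^2\Big].$$

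*Proof.* Given $Z$ and the $Z_i$, the $\varepsilon_i$ are independent and centered. By Lemma 4.1(c), they contribute at most $\gamma\mathbb E\varepsilon^2/k$. By Jensen's inequality and the same lemma, replacing $m$ by $g(\Lambda\,\cdot)$ costs the second term. It remains to bound $L^2W(A,\Lambda)^2$, where
$$W(A,A')^2=\frac1k\,\mathbb E\sum_{i\in N_{A,k}(Z)}\omega(A'(X_i-X))^2 .$$
Put $\beta^2=\mathbb E\,\omega((A-\Lambda)X)^2$. Since $\omega$ is subadditive, Lemma 4.1(c) shows that switching the second argument of $W$ between $A$ and $\Lambda$ costs at most $C\beta$. Moreover $W(A,A)\le W(\Lambda,A)$, by the definition of nearest neighbors. Hence
$$W(A,\Lambda)\le W(A,A)+C\beta\le W(\Lambda,A)+C\beta\le W(\Lambda,\Lambda)+2C\beta.$$
Finally, $W(\Lambda,\Lambda)^2\le\mathbb E\min(\varrho,b)^2$. ∎

**Lemma 5.2.** *Draw $n$ i.i.d. points, and consider $J$ disjoint sets of the same probability $\pi\le1/2$. The number of sets that are hit has variance at most its mean. The probability that all are hit is at most $e^{2n\pi}/J$.*

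*Proof.* Since $(1-2\pi)^n\le(1-\pi)^{2n}$, the indicators of being hit are pairwise negatively correlated, and so are those of being missed. Both counts thus have variance at most their mean. Apply Chebyshev's inequality to the number of missed sets, whose mean is at least $Je^{-2n\pi}$. ∎

### 5.2. Proof of Theorem 2.2

(i) Apply Theorem 2.1 with $D=p$, $k_0=k$, $B=n^{1/4}$ and $\lambda=\ln n$. The bound is at most
$$\frac{C\ln^3n}{\sqrt n}+C\Big(1+\frac{\ln n}k\Big)\mathbb E\big[Y^2\mathbf 1\{|Y|>n^{1/4}\}\big],$$
which tends to 0 under either hypothesis. It remains to show that $\mathbb E\mathcal R(\hat\Lambda,k)\to0$.

Use Lemma 5.1 with $b=1$ and a bounded Lipschitz function $g$. By (1.1), $g$ can be chosen to make the second term arbitrarily small. The first term tends to 0. So does the mean of the third at $A=\hat\Lambda$, by dominated convergence. The fourth tends to 0 because $\varrho\to0$ in probability when $k/n\to0$ [8, Lemma 6.1].

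(ii) It suffices to take $p=2$. Choose an increasing sequence $(n_j)_{j\ge1}$ such that $k_j=k(n_j)$ satisfies
$$k_j\le4^{-j}\ln n_j,\qquad\pi_j:=\frac{8k_j}{n_j}\le2^{-j-1},\qquad\alpha_j:=\frac{\ln n_j}{8n_j}\le2^{-j-3}.$$
Put $y_j=2^{-j-1}$. Let $X=(y_j,0)$ with probability $\pi_j$. With the remaining probability, which is at least $1/2$, let $X=(\xi,1)$ with $\xi$ uniform on $[0,1]$. Let $\Lambda$ keep the first coordinate. Let $Y=(2^{-j}/\pi_j)^{1/2}$ if this coordinate equals $y_j$, and $Y=0$ if it is none of the $y_j$. Then $\mathbb EY^2=1$.

Take $n=n_j$ large. The interval $[y_j,y_j+n^{-1/2}]$ contains $\lfloor8\sqrt n/\ln n\rfloor$ disjoint open intervals of length $\alpha_j$. Since $e^{2n\alpha_j}=n^{1/4}$, Lemma 5.2 shows that one of them contains no observed $\xi_i$, with probability tending to 1. Let $y_j+\theta$ be the midpoint of the first such interval, and put
$$\hat\Lambda x=(x^{(1)}-\theta x^{(2)},\,0).$$
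In all other cases put $\hat\Lambda=\Lambda$. Then $\|\hat\Lambda-\Lambda\|\le n^{-1/2}$.

When the empty interval exists, the only projected sample points at distance less than $\alpha_j/2$ from $(y_j,0)$ are the copies of this atom. By Chebyshev's inequality, there are at least $k_j$ copies with probability at least $5/6$. On both events, the estimate equals $(2^{-j}/\pi_j)^{1/2}$ on the central half of the empty interval. This set has mass at least $\alpha_j/4$, and $m=0$ almost everywhere on it. For large $j$,
$$\mathbb E\mathcal L(\hat\Lambda,k_j)\ge\frac{\alpha_j2^{-j}}{8\pi_j}\ge\frac{2^j}{512}.\qquad∎$$

## 6. Proof of Theorem 2.3

### 6.1. The noise term

Here $C$ depends only on $D$, $q$ and $\delta$. For $y\in\mathbb R^n$, let
$$V(y)=\sup_A\int\Big(\frac1k\sum_{i\in N_{A,k}(z)}y_i\Big)^2\nu(dz).$$
The function $\sqrt V$ is a seminorm. Write $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$.

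**Lemma 6.1.** *Under $(\mathrm H_q)$, if $k\le n^{1-\delta}$, then $\mathbb EV(\boldsymbol\varepsilon)\le C\sigma^2v_q$.*

*Proof.* Subtract from each $\varepsilon_i$ a conditionally independent copy given $X_i$. By Jensen's inequality this can only increase $\mathbb EV$, and it at most doubles $\sigma$. So we may assume that $\sigma=1$ and that the noise is conditionally symmetric. Its truncations are then conditionally centered.

We use two bounds. First, for conditionally centered noise bounded by $B$, with conditional variance at most 1, we have $\mathcal R(A,k)\le1/k$ when the noise is taken as the response. Theorem 2.1 gives
$$\mathbb EV\le\frac2k+CB^2\Big(\frac{\lambda^2h}n+e^{-\lambda k}\Big).\tag{6.1}$$
This settles the case $q=\infty$, so assume $q<\infty$. Second, for every $A$ and every set $S$ of indices, the Cauchy–Schwarz inequality gives
$$\int\Big(\sum_{i\in N_{A,k}(z)\cap S}y_i\Big)^2\nu(dz)\le\Delta_1\max_z|N_{A,k}(z)\cap S|\sum_{i\in S}y_i^2.\tag{6.2}$$
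By Lemma 4.3, $\mathbb E\Delta_1\le C(k+h)/n$.

Since $\mathbb EV(\boldsymbol\varepsilon)\le n/k$, we may assume that $n$ exceeds a constant depending on $q$ and $\delta$. Put
$$T=(n/s)^{1/q},\qquad t=T/\ln n,\qquad\ell=\lceil\ln^{2q}n\rceil.$$
Then $T\ge n^{\delta/q}\ge\ln n$, $\ell\le n$, and
$$w_q=\frac{k+h}n\cdot\frac{s^2T^2}{k^2}.$$
In particular, $T^2h/n\le w_q$ when $k\le p$. Split the noise as $\boldsymbol\varepsilon^{\rm sm}+\boldsymbol\varepsilon^{\rm med}+\boldsymbol\varepsilon^{\rm lg}$, according as $|\varepsilon_i|\le t$, $t<|\varepsilon_i|\le T$ or $|\varepsilon_i|>T$. It suffices to bound $\mathbb EV$ for each part.

*Step 1: counting the values above $t$.* Let $\mathbb E_Z$ denote expectation given $Z_1,\dots,Z_n$, and let $\mathcal I=\{i:|\varepsilon_i|>t\}$. Given the $Z_i$, the indices belong to $\mathcal I$ independently, each with probability at most $t^{-q}=s\ln^qn/n$. Hence
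$$\mathbb E_Z|\mathcal I|^2\le2s^2\ell.\tag{6.3}$$
For $l\in\{1,\ell\}$, let $J_l$ be the largest number of elements of $\mathcal I$ in a union of $l$ neighborhoods relative to a common matrix. By Lemma 4.2(b), for integers $j\ge p$,
$$\mathbb P_Z(J_l\ge j)\le n^{C(p+l)}\Big(\frac{e\,l\,k\,t^{-q}}j\Big)^j\le n^{C(p+l)-\delta j/2}.$$
As $J_1\le k$, it follows that
$$\mathbb E_ZJ_1\le Cs,\qquad\mathbb E_ZJ_\ell^2\le C(p+\ell)^2.\tag{6.4}$$

*Step 2: large values.* By (6.2),
$$k^2V(\boldsymbol\varepsilon^{\rm lg})\le\Delta_1J_1\sum_i(\varepsilon_i^{\rm lg})^2.$$
Changing $\varepsilon_i$ changes $J_1$ by at most 1, and $\mathbb E_Z(\varepsilon_i^{\rm lg})^2\le T^{2-q}$. Therefore
$$k^2\,\mathbb E_ZV(\boldsymbol\varepsilon^{\rm lg})\le C\Delta_1\,s\,nT^{2-q}=C\Delta_1s^2T^2,$$
and $\mathbb EV(\boldsymbol\varepsilon^{\rm lg})\le Cw_q$.

*Step 3: intermediate values.* If $q=2$, Step 2 applies unchanged to $\boldsymbol\varepsilon^{\rm med}$. For $q>2$, there are three cases.

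If $\ln n\le k\le p$, use (6.1) with $B=T$ and $\lambda=1$. The result is at most $2/k+Cw_q$.

If $k<\ln n$ and $k\le p$, then $\mathbb P(|\mathcal I|>\ell)\le(e\ln^{1-q}n)^\ell\le1/n$. Moreover,
$$V(\boldsymbol\varepsilon^{\rm med})\le T^2\big(\Delta_\ell+\mathbf 1\{|\mathcal I|>\ell\}\big).$$
By Lemma 4.3, the mean is at most $CT^2(h+\ell\ln n)/n$. Since $T^2\le n^{2/q}$ and $q>2$, this is at most $Cw_q+C/k$.

If $k>p$, fix $A$ and choose $\ell$ neighborhoods greedily, each covering as many new elements of $\mathcal I$ as possible. At most $J_\ell$ elements get covered. The successive gains are nonincreasing, so every neighborhood contains at most $|\mathcal I|/\ell$ uncovered elements. Apply (6.2) separately to the covered and the uncovered elements, and take the supremum over $A$:
$$k^2V(\boldsymbol\varepsilon^{\rm med})\le2T^2\Delta_1\big(J_\ell^2+|\mathcal I|^2/\ell\big).$$
By (6.3) and (6.4), the mean of the right side is at most $CT^2(p^2+\ell^2)(k+h)/n$. The term with $p^2$ is $Ck^2w_q$. The term with $\ell^2$ is at most $Ck\,n^{2/q-1}\ell^2\ln n\le Ck$.

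*Step 4: small values.* If $k\le p$, use (6.1) with $B=t$ and $\lambda=\ln n$. The result is at most $2/k+Cw_q$.

Suppose $k>p$. Let $\nu'$ be the empirical measure of $n$ new independent points with law $\nu$. By Jensen's inequality, replacing $\nu$ by $\nu'$ can only increase $\mathbb EV$. Let $\Delta'$ be $\Delta_1$ computed with $\nu'$. Given the $Z_i$, Lemma 4.2(a) shows that the sets $\{z:i\in N_{A,k}(z)\}$ have at most $e^{Ch}$ traces on $2n$ points. By Lemma 4.3(a),
$$\mathbb E\Delta'\le2\,\mathbb E\Delta_1+Ch/n\le C(k+h)/n.$$

Condition on the $Z_i$ and on $\nu'$. By Lemma 4.2, only $e^{Ch}$ matrices and $e^{Ch}$ neighborhoods need to be considered. Put $a_i=|\varepsilon_i^{\rm sm}|$ and
$$\Gamma_1=\max_{A,z}\sum_{i\in N_{A,k}(z)}a_i^2,\qquad\Gamma_2=\max_A\int\sum_{i\in N_{A,k}(z)}a_i^2\,\nu'(dz).$$
A sum $\Sigma$ of independent variables in $[0,b]$ satisfies $\mathbb Ee^{\Sigma/b}\le e^{2\mathbb E\Sigma/b}$. The sums above have mean at most $k$, with $b=t^2$ and $b=\Delta't^2$ respectively. Hence the conditional means of $\Gamma_1$ and $\Gamma_2$ are at most $2k+Ct^2h$ and $2k+C\Delta't^2h$.

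Now condition also on the $a_i$. Then $\varepsilon_i^{\rm sm}$ has the law of $\xi_ia_i$, with independent uniform signs $\xi_i$. The function
$$f_A(\xi)=\Big\|\sum_{i\in N_{A,k}(\cdot)}\xi_ia_i\Big\|_{L^2(\nu')}$$
is convex and has mean square at most $\Gamma_2$. By the Cauchy–Schwarz inequality, it is $K$-Lipschitz with $K^2=\Gamma_1\Delta'$. A convex $K$-Lipschitz function of independent signs exceeds its mean by $x$ with probability at most $e^{-x^2/(8K^2)}$ [2, Theorem 6.10]. A union bound gives
$$\mathbb E_\xi\max_Af_A^2\le C(\Gamma_2+h\Delta'\Gamma_1).$$
Taking expectations and using $th=pT$, we find
$$k^2\,\mathbb EV(\boldsymbol\varepsilon^{\rm sm})\le Ck+C\,\frac{k+h}n\big(hk+p^2T^2\big)=C\Big(k+\frac{k^2h}n+\frac{kh^2}n+k^2w_q\Big).$$
Since $h\le pT$, we have $kh^2/n\le k^2w_q$. This proves the lemma. ∎

### 6.2. Proof of Theorem 2.3

Let $\mathcal L_0$ and $\mathcal R_0$ refer to the noiseless response $m(X)-r(0)$, which is bounded by $L$. Then
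$$\mathcal L(\hat\Lambda,k)\le2V(\boldsymbol\varepsilon)+2\mathcal L_0(\hat\Lambda,k).$$
Apply Theorem 2.1 with $\lambda=1$ to $\mathcal L_0$, and Lemma 5.1 with $b=\infty$ and $g=r-r(0)$ to $\mathcal R_0$. For every $k\le n$, this gives
$$\mathbb E\mathcal L(\hat\Lambda,k)\le2\,\mathbb EV(\boldsymbol\varepsilon)+CL^2\Big(\frac hn+e^{-k}+\mathbb E\|\hat\Lambda-\Lambda\|_X^2+\mathbb E\varrho^2\Big).\tag{6.5}$$

We bound $\mathbb E\varrho^2$ by a classical packing argument (compare [1, Chapter 2]). View $\Lambda X,\Lambda X_1,\dots,\Lambda X_n$ as points of the unit ball of $\mathbb R^{d'}$, where $d'=\max(d,2)$. Let $\varrho_i$ be the distance from the $i$-th point to its $k$-th nearest neighbor among the others.

The open balls of radii $\varrho_i/2$ around these points lie in the ball of radius 2. No point belongs to $k+1$ of them: otherwise the center with the largest $\varrho_i$ would have $k$ other centers at distance less than $\varrho_i$. Comparing volumes gives $\sum_i\varrho_i^{d'}\le4^{d'}k$. By exchangeability and Jensen's inequality,
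$$\mathbb E\varrho^2\le16\,(k/n)^{2/d'}.\tag{6.6}$$
The theorem follows from (6.5), (6.6) and Lemma 6.1. ∎

## 7. Proof of Theorem 2.5

It suffices to obtain each term of $v_q$ separately. If $Y$ is a uniform sign and the matrix is deterministic, the risk is $1/k$.

For the other terms, take $X=e_{2g-1}+\xi e_{2g}$. Here $(e_j)$ is the canonical basis, $g$ is a random group label, and $\xi\in[0,1]$ is independent of $g$. A linear form in $X$ can be any affine function of $\xi$, chosen separately in each group. We describe $\hat\Lambda$ as such a form, and set it to 0 when the construction fails. Below, $n$ is large and $c>0$ depends only on $\delta$.

*The term $p\ln n/n$.* Let $G=\lfloor p/2\rfloor$ and $J=\lfloor n^{\delta/2}\rfloor$. Let $g$ be uniform on $\{1,\dots,G\}$, let $\xi$ be uniform on $\{1/J,\dots,J/J\}$, and let $Y$ be a uniform sign. Each of the $GJ$ atoms receives on average $\mu=n/(GJ)\ge J$ observations. By Chernoff's bound, all counts lie in $[\mu/2,2\mu]$ with probability tending to 1.

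Condition on such a design. By the Berry–Esseen theorem, the sum of the responses at a given atom exceeds $\frac12\sqrt{(\mu/2)\ln J}$ with probability at least
$$1-\Phi\big(\tfrac12\sqrt{\ln J}\big)-O(J^{-1/2})\ge J^{-1/4},$$
where $\Phi$ is the standard normal distribution function. These sums are independent. With probability at least $1-n\exp(-J^{3/4})$, every group $g$ therefore has such an atom, say at $\xi=t_g$.

Let $\hat\Lambda$ act as $\xi-t_g$ on group $g$. Between $G\mu/2$ and $2G\mu$ observations are sent to 0, and $G\mu/2=n/(2J)\ge k$. Their average response is at least $c\sqrt{\ln J/\mu}$. A query is sent to 0 with probability $1/J$, and its neighbors then form a uniformly chosen subset of these observations. By Jensen's inequality over the tie-breaking variables,
$$\mathbb E\mathcal L(\hat\Lambda,k)\ge c\,\frac{\ln J}{J\mu}\ge c\,\frac{p\ln n}n.$$

*The term $w_q$.* Let $G=\lfloor p/4\rfloor$, $s_0=\min(k,G)\ge s/7$ and $\pi=2s_0/n$. Let $g$ be uniform on $\{1,\dots,2G\}$ and $\xi$ uniform on $[0,1]$. Put
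$$Y=\pi^{-1/q}(\beta-\pi),$$
where $\beta$ is a Bernoulli variable with mean $\pi$, independent of $X$. Then $\mathbb EY=0$ and $\|Y\|_{L^q}\le1$. The first $G$ groups will supply large responses, and the last $G$ will supply queries.

Each of the first $G$ groups contains an observation with $\beta=1$ with probability at least $1-e^{-s_0/G}\ge s_0/(2G)$. By Lemma 5.2 and the Paley–Zygmund inequality, at least $\lceil s_0/4\rceil$ of them do so, with probability at least $1/12$.

For $\alpha>0$, consider the following event: at least half of the last $G$ groups can each be assigned an open interval of length $\alpha$ in $[0,1]$, so that in total at most $k/2$ observations fall in the interval of their own group. This event has probability at least $23/24$ for each of two choices of $\alpha$.

- For $\alpha=k/(24n)$, take the intervals $(0,\alpha)$. They contain $k/48$ observations on average, and Markov's inequality applies.
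- For $\alpha=\delta G\ln n/(2n)$, each group has at least $n^\delta/\ln n$ disjoint intervals of length $\alpha$, each of probability $\delta\ln n/(4n)$. By Lemma 5.2, a group has no empty interval with probability at most $n^{-\delta/2}\ln n$. Apply Markov's inequality to the number of such groups.

Take the larger value, so that $\alpha\ge c(k+h)/n$. With probability at least $1/24$, the events for both families of groups occur, and we define $\hat\Lambda$ as follows.

In $\lceil s_0/4\rceil$ of the first $G$ groups, send an observation with $\beta=1$ to 0, with a slope so large that the other observations of the group fall outside $(-1,1)$. In the groups with an assigned interval, map that interval onto $(-1,1)$. Send every other group to the constant 2.

At most $\lceil s_0/4\rceil+\lfloor k/2\rfloor\le k$ observations are sent into $(-1,1)$. So a query sent into $(-1/2,1/2)$ has all the selected observations with $\beta=1$ among its neighbors. Such queries have mass at least $\alpha/8$. As $k\le n/16$, the estimate there is at least
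$$\pi^{-1/q}\Big(\frac{s_0}{4k}-\pi\Big)\ge\pi^{-1/q}\,\frac{s_0}{8k}.$$
Hence
$$\mathbb E\mathcal L(\hat\Lambda,k)\ge c\,\alpha\Big(\frac sk\Big)^2\Big(\frac ns\Big)^{2/q}\ge c\,w_q.\qquad∎$$

## 8. Proofs of the corollaries

*Proof of Corollary 2.4.* Take $D=p$ and rescale $X$ so that $\|\Lambda X\|\le1$. Since $X$ is bounded, $\|A\|_X\le C\|A\|$. If $k\le n^{3/4}$, Theorem 2.3 applies, and
$$v_q\le\frac Ck+Cn^{2/q-1}\,\frac{k+\ln n}{k^2}.$$
This gives both assertions in this range.

If $k>n^{3/4}$, symmetrize the noise as in Lemma 6.1, and condition on the $Z_i$ and the $|\varepsilon_i|$. By Hoeffding's inequality and Lemma 4.2(b), the maximum over neighborhoods $N$ of
$$\Big(\sum_{i\in N}\varepsilon_i\Big)^2\Big/\sum_{i\in N}\varepsilon_i^2$$
has mean at most $Ch$, with the convention $0/0=0$. Therefore
$$\mathbb EV(\boldsymbol\varepsilon)\le\frac{Ch}{k^2}\,\mathbb E\Big[\Delta_1\sum_i\varepsilon_i^2\Big]\le\frac{C\ln n}k\le C\,\frac kn\le C\Big(\frac kn\Big)^{2/d}.$$
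We conclude with (6.5) and (6.6). ∎

*Proof of Corollary 3.1.* Let $M^+$ be the pseudo-inverse of $M$. Since $r(PX)=r(M^+MX)$, (1.1) holds with $\Lambda=M$ and a Lipschitz link. Corollary 2.4 gives the first bound.

For the second, let $(\mu_j,u_j)$ and $(\hat\mu_i,\hat u_i)$ be orthonormal eigensystems of $M$ and $\hat M$, and let $f(x)=\mathbf 1\{|x|\ge\tau\}$. If $f(\hat\mu_i)\ne f(\mu_j)$, then $|\hat\mu_i-\mu_j|\ge\tau$. Thus
$$\|\hat P_\tau-P\|^2=\sum_{i,j}\big(f(\hat\mu_i)-f(\mu_j)\big)^2\langle\hat u_i,u_j\rangle^2\le\frac1{\tau^2}\sum_{i,j}(\hat\mu_i-\mu_j)^2\langle\hat u_i,u_j\rangle^2=\frac{\|\hat M-M\|^2}{\tau^2}.$$
Apply Corollary 2.4 with $\Lambda=P$. ∎

## References

[1] Biau, G. and Devroye, L. (2015). *Lectures on the Nearest Neighbor Method*. Springer.

[2] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[3] Cadre, B. and Dong, Q. (2010). Dimension reduction for regression estimation with nearest neighbor method. *Electron. J. Statist.* 4, 436–460.

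[4] Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. *Ann. Statist.* 30, 455–474.

[5] Devroye, L., Györfi, L., Krzyżak, A. and Lugosi, G. (1994). On the strong universal consistency of nearest neighbor regression function estimates. *Ann. Statist.* 22, 1371–1385.

[6] Forzani, L., Rodriguez, D. and Sued, M. (2023). Asymptotic results for nonparametric regression estimators after sufficient dimension reduction estimation. arXiv:2306.10537.

[7] Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 131–148.

[8] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

[9] Hatko, S. (2015). *k-Nearest Neighbour Classification of Datasets with a Family of Distances*. M.Sc. thesis, University of Ottawa. arXiv:1512.00001.

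[10] Klock, T., Lanteri, A. and Vigogna, S. (2021). Estimating multi-index models with response-conditional least squares. *Electron. J. Statist.* 15, 589–629.

[11] Kpotufe, S. (2011). k-NN regression adapts to local intrinsic dimension. arXiv:1110.4300.

[12] Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86, 316–327.

[13] Paris, Q. Nonlinear dimension reduction for regression with nearest neighbors. Preprint, hal-00785643.

[14] Portier, F. (2021). Nearest neighbor empirical processes. arXiv:2110.15083.

[15] Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5, 595–620.

[16] Vapnik, V. N. and Chervonenkis, A. Ya. (1974). *Theory of Pattern Recognition*. Nauka.

[17] Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 167–178.

[18] Xia, Y., Tong, H., Li, W. K. and Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. *J. R. Stat. Soc. B* 64, 363–410.
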